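# EXPLOITING SIMILARITY INFORMATION OPTIMALLY

Claude

*Autonomous unpublished manuscript*

**Matching Regret Bounds for Colored Action MDPs**

Keywords: reinforcement learning, Markov decision process, similarity, regret, lower bound

Abstract: We study Markov decision processes whose actions are colored so that equally colored actions have close mean rewards. For known transition probabilities we improve the regret bound of (Ortner, 2010) in three respects. The total number of actions enters only through a logarithm. The square of the diameter $D$ is replaced by the bias span. The cost of moving between states drops from $D$ per promising action to $D$ per state. A lower bound shows that each term of the new bound is necessary up to logarithmic factors. The main tool is a procedure that follows any stationary flow up to a constant factor, with an expected number of at most three restarts per state and no mixing assumption. We also give a regret bound for the case where the transition probabilities are unknown and only close within each color.

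## 1 INTRODUCTION

A learner who knows that certain actions are similar should not have to try all of them. In a Markov decision process (MDP) this saving is harder to obtain than in a bandit problem, as each change of plan may require a long trip through the state space.

The question was studied in (Ortner, 2010) for an MDP with states $S$, state-action pairs $A$, diameter $D$ and known transition probabilities. Each action has a *color* from a set $C$. Actions of one color share their state and transition probabilities, and their mean rewards differ by less than $\theta$. Let $A_\beta$ contain the actions of those colors whose best reward is within $\beta+2\theta$ of the best reward available with the same state and transition probabilities.¹ Theorem 4 of that paper bounds the regret with respect to an $\varepsilon$-optimal policy after $T$ steps by a multiple of $\log T$ times

$$\frac{D^2+|A_\beta|}{\varepsilon}+\frac{\sqrt{|A||C|}}{\beta}+\frac{(D+\sqrt{|A_\beta|})\sqrt[4]{|A||C|}}{\sqrt{\beta\varepsilon}}+D|A_\beta|,\tag{1}$$

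up to terms sublogarithmic in $T$. The dependence on $|A|$ is attributed there to the rule that ends an episode when an action count doubles.

Here we show that, up to logarithmic factors that do not involve $T$, the optimal bound is

$$\frac{|A_\beta|}{\varepsilon}+\frac{|C|}{\beta+\theta+\varepsilon}+\frac{H}{\varepsilon}+D|S|,\tag{2}$$

where $H\le D$ is the bias span. Note that $|S|\le|A_\beta|$ and $|C|\le|A|$. Our algorithm needs none of $\beta,\varepsilon,T$, and colors may be shared by different states and transition probabilities.

To our knowledge the term $D|S|$ is new even without colors, where we obtain expected regret $\tilde O(\sqrt{|A|T}+D|S|)$. Deterministic transitions were considered in (Ortner, 2008). A term $D|S|\log T$ was obtained in (Zhang et al., 2023) for deterministic moves on a graph with rewards that depend only on the state. The general minimax bounds of (Boone and Zhang, 2024) and (Zamir et al., 2026) allow unknown transitions and have leading term $\sqrt{H|A|T}$. The latter has the additive term $H|S||A|$ when $H$ is known. Asymptotic results are given in (Boone, 2025) for communicating MDPs and in (Gore and Chaporkar, 2025) for colored bandits. Similarity of unknown transition probabilities has been exploited under exact equivalence (Asadi et al., 2019), in episodic problems (Sinclair et al., 2023), and under uniform ergodicity (Kar and Singh, 2025).

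In Section 2 we show how a single trajectory can follow a prescribed stationary flow. Section 3.1 uses this to prove (2) and gives the matching lower bound. Section 3.2 turns to transition probabilities that are only similar, a case for which (Ortner, 2010) has no regret bound. Section 4 lists open problems.

¹ The inequality defining these colors is printed in reverse in Section 3.1.2 of that paper. We use the direction needed by its proof.

## 2 FOLLOWING A FLOW

The finite action set $A$ is partitioned into the nonempty sets $A(s)$ of actions available in the states $s\in S$. Action $a$ gives a reward in $[0,1]$ with mean $r(a)$, and the next state has distribution $p_a$. The *diameter* is the largest, over pairs of states, of the minimal expected time needed to get from one to the other. We assume it is finite and let $D$ be the maximum of the diameter and 1. To *travel* to $s$ means to run a policy that minimizes the expected time to reach $s$.

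For $n\in\mathbb R^A$ and $u\subseteq A$ write $n(u):=\sum_{a\in u}n(a)$ and $|n|:=n(A)$. A *flow* is a vector $n\ge0$ with

$$n(A(s))=\sum_a n(a)p_a(s)\quad\text{for all }s\in S.$$

Our aim is to play each action about $n(a)$ times while traveling rarely. Running the randomized policy defined by $n$ for $|n|$ steps does not achieve this, since its Markov chain may be reducible or mix slowly.

### 2.1 Algorithm

The procedure in Figure 1 gives each state a lower and an upper quota. A walk is stopped when it reaches a state whose upper quota is used up. By the flow equations no walk leaves $V$. The procedure terminates because each walk of the completion stage increases a counter.

> **Input:** A flow $n$. Let $m(s):=n(A(s))$ and $V:=\{s: m(s)>0\}$.
>
> **Initialization:** For each $s\in V$ set $q(s):=0$. Draw independently $J(s)\sim\mathrm{Poisson}(m(s))$, $\;J'(s)-J(s)\sim\mathrm{Poisson}(3m(s))$, and $\zeta(s)$ with $\mathbb P(\zeta(s)=k)=2^{-k-1}$ for $k\ge0$.
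>
> **Walks:** To make a walk from $s$, first travel to $s$. The walk then continues while the current state $y$ has $q(y)<J'(y)$. Each of its steps increases $q(y)$ by 1 and plays $a\in A(y)$ with probability $n(a)/m(y)$.
>
> ▷ *Seeding:* For each $s\in V$ make $\zeta(s)$ walks from $s$.
>
> ▷ *Completion:* While some $s$ has $q(s)<J(s)$, make a walk from $s$.

Figure 1: Following a flow.

### 2.2 Analysis

We bound the number $W(s)$ of walks from $s$ by a comparison with a queueing network. The argument combines the stack representation of (Diaconis and Fulton, 1991), a least action argument as in (Fey et al., 2010), the product form of (Jackson, 1957), and an identity of the type found in (Jarzynski, 1997). Product-form networks were used to round flows in vehicle sharing by (Banerjee et al., 2022).

Place on each $y\in V$ an infinite stack of independent cards. A card shows an action $a$, drawn with probability $n(a)/m(y)$, and a successor drawn from $p_a$. Each walk step from $y$ reads the next card of this stack. Travel steps read no cards. The matrix $F(y,z):=\sum_{a\in A(y)}n(a)p_a(z)$ has row sums and column sums $m$.

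Fix $s\in V$. We define a process of tokens on $V\setminus\{s\}$ in the time interval $[0,1]$, which reads the same stacks from the top. Initially $y$ holds $\zeta(y)$ tokens. Each $y\neq s$ has a Poisson clock of rate $4m(y)$ that rings $J'(y)$ times, and $s$ has one of rate $m(s)$ that rings $J(s)$ times. When the clock of $y\ne s$ rings and $y$ holds a token, one token moves according to the next card of $y$. When the clock of $s$ rings, a new token is sent according to the next card of $s$. Tokens sent to $s$ disappear.

The configurations $x_\tau$ form a Markov process with bounded rates. Writing $|x|$ for the number of tokens, we claim that the weights $4^{-|x|}$ are invariant. Counting null moves, the rate out of $x$ is

$$\sum_{y\ne s}F(s,y)+4\sum_{y:x(y)>0}m(y).$$

The weighted rate into $x$, divided by $4^{-|x|}$, is

$$\sum_{y:x(y)>0}\Big(4F(s,y)+\sum_{z\neq s}4F(z,y)\Big)+\frac14\sum_{y\ne s}4F(y,s),$$

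where the three terms come from creating, moving and removing a token. The two expressions agree because the row and column sums of $F$ agree.

With $d:=|V|-1$, the initial law is $2^{-d-|x|}$. Invariance therefore gives

$$\mathbb E\,2^{|x_1|-|x_0|}=2^{-d}\sum_{x,x'}4^{-|x|}\,\mathbb P(x_1=x'\mid x_0=x)\,2^{|x'|}=2^{-d}\sum_{x'}2^{-|x'|}=1.\tag{3}$$

Now suppose that the completion stage makes a walk from $s$, and consider the counters $q$ just before the last such walk. Let $q'(y)\le J'(y)$ be the number of cards read at $y$ by the token process. Put $V^-:=\{y:q(y)<q'(y)\}$ and $V^+:=V\setminus V^-$. Then $s\in V^-$, since $q(s)<J(s)=q'(s)$.

No upper quota in $V^-$ is used up, so no walk has ended there. Hence the number of walks started in $V^-$ equals the number of read cards leading from $V^-$ to $V^+$, minus the number leading from $V^+$ to $V^-$. By definition of $V^-$, this difference can only grow when $q$ is replaced by $q'$. It then becomes $x_1(V^+)-x_0(V^+)$. On the other hand, at least $W(s)-1+x_0(V^-\setminus\{s\})$ walks have started in $V^-$. Thus $W(s)-1\le|x_1|-|x_0|$.

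If the completion stage makes no walk from $s$, then $W(s)=\zeta(s)$. In either case

$$W(s)\le\max\{\zeta(s),\,1+|x_1|-|x_0|\}.\tag{4}$$

Finally, for $a\in A(y)$ let $Y(a)$ and $Y'(a)$ count the cards showing $a$ among the first $J(y)$ and the first $J'(y)$ cards of $y$. Poisson thinning, together with (4) and Markov's inequality applied to (3), yields the following.

**Theorem 1.** *The walks in Figure 1 play each action $a$ between $Y(a)$ and $Y'(a)$ times. Each of the vectors $Y$ and $Y'$ has independent Poisson coordinates, with means $n$ and $4n$, respectively. Moreover, $\mathbb P(W(s)\ge k)\le3\cdot2^{-k}$ for all $s$ and $k$. In particular, the expected number of travel steps is at most $3D|S|$.*

## 3 COLORED ACTION MDPS

Let $s_t,a_t,r_t$ be the state, action and reward at step $t$, and let $\rho^*$ be the optimal average reward. The *regret* is $R(T):=T\rho^*-\sum_{t\le T}r_t$. The regret with respect to an $\varepsilon$-optimal policy is $R(T)-\varepsilon T$.

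By the optimality equations (Puterman, 1994) there is a bias vector $h$ with $\min_s h(s)=0$ such that the *gaps*

$$\Delta(a):=\rho^*+h(s)-r(a)-p_ah,\qquad a\in A(s),\tag{5}$$

are nonnegative and vanish for some action in each state. Let $H:=\max\{1,\max_s h(s)\}$. Then $\Delta\le 2H$, and $H\le D$ (Bartlett and Tewari, 2009). For each flow $\mu$,

$$G(\mu):=\langle\mu,\Delta\rangle=\rho^*|\mu|-\langle\mu,r\rangle .$$

For $U\in\mathbb R^A$ let $\rho(U)$ be the maximum of $\langle\mu,U\rangle$ over flows with $|\mu|=1$. Then $\rho(r)=\rho^*$.

We repeatedly use Ville's inequality in the following form. If $\mathbb E[e^{\xi_j}\mid\text{past}]\le1$ for all $j$, then with probability at least $1-\delta$,

$$\textstyle\sum_{j\le k}\xi_j\le\log\frac1\delta\quad\text{for all }k.\tag{6}$$

Consider any algorithm that declares each step in advance to be either a travel step or part of a walk, where walks are nonempty intervals of time. Counting only up to time $T$, let

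$$X(T):=\#\text{travel steps}+H\cdot\#\text{walks}+\sum_{\text{walk steps }t}\Delta(a_t).$$

**Lemma 2.** *We have $\mathbb E R(T)\le\mathbb E X(T)$. Further, for each $\varepsilon>0$, with probability at least $1-2\delta$ for all $T$,*

$$R(T)\le X(T)+2\varepsilon T+\tfrac{2H}{\varepsilon}\log\tfrac1\delta .$$

*Proof.* By (5), a walk step has the same expected regret as $\Delta(a_t)+h(s_{t+1})-h(s_t)$. The differences of $h$ sum to at most $H$ in each walk, and a travel step has regret at most 1. This proves the first claim.

Let $f:=1+\frac\varepsilon H(H-h)$, which has values in $[1,1+\varepsilon]$. For $a\in A(s)$,

$$\frac{p_af}{f(s)}=1+\frac\varepsilon H\cdot\frac{\Delta(a)+r(a)-\rho^*}{f(s)}\le\exp\Big(\frac\varepsilon H\big(\Delta(a)+r(a)-\rho^*+\varepsilon\big)\Big),$$

as $\Delta(a)\ge0$ and $|r(a)-\rho^*|\le1$. So (6) applies to the walk steps with

$$\xi_t=\log\tfrac{f(s_{t+1})}{f(s_t)}+\tfrac\varepsilon H\big(\rho^*-r(a_t)-\Delta(a_t)-\varepsilon\big).$$

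The logarithms sum to at least $-\varepsilon$ in each walk. Hence $\sum_{t\le T}(\rho^*-r(a_t))\le X(T)+\varepsilon T+\frac H\varepsilon\log\frac1\delta$. Finally, Hoeffding's lemma and (6) give $\sum_{t\le T}(r(a_t)-r_t)\le\varepsilon T/8+\frac1\varepsilon\log\frac1\delta$. □

### 3.1 When the Transition Probabilities Are Known

The learner is given a surjective coloring $c:A\to C$ and a number $\theta>0$. We identify a color with its set of actions and write $r^+(c):=\max_{a\in c}r(a)$. Only the rewards are restricted.

**Assumption 3.** *Whenever $c(a)=c(a')$, we have $|r(a)-r(a')|\le\theta$.*

#### 3.1.1 Algorithm

Let $\Lambda:=\log(4|A|/\delta)$ and $\ell(x):=\Lambda+2\log(1+x)$. Define the nonincreasing functions

$$\mathrm{conf}(x):=\sqrt{\ell(x)/(2x)},\qquad\omega(x):=\min\big\{1,\,3\sqrt{\ell(x)/x}\big\},$$

with $\omega(0):=1$. For a vector $N\ge0$ of planned action counts, let

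$$\Phi(N):=\sum_{c\in C}\int_0^{N(c)}\omega(x)\,dx+\sum_{a\in A}\int_0^{N(a)}\min\{2\theta,\omega(x)\}\,dx .$$

This function is concave, and its gradient will bound the errors of our reward estimates.

The algorithm is shown in Figure 2. Each episode chooses a whole flow, so that all relevant actions are explored together. This takes one linear program and one concave maximization, which we assume to be solved exactly. Convex objectives over stationary flows were used for exploration in (Tarbouriech and Lazaric, 2019). The update of the level $\lambda_i$ is borrowed from the method of centers (Renegar, 1988).

> **Input:** $\delta\in(0,1)$ and $\eta\in(0,\frac18]$.
>
> **Initialization:** $N_0:=0$, $\;U_0:=(1,\dots,1)$, $\;\lambda_0:=2$.
>
> **For** episodes $i=1,2,\dots$ **do**
>
> ▷ *Lower the level:* Set $\lambda_i:=\big(\lambda_{i-1}+\eta\,\rho(U_{i-1})\big)/(1+\eta)$.
>
> ▷ *Choose a flow:* Let $n_i$ maximize $\langle n,U_{i-1}\rangle-\lambda_i|n|+\eta\,\Phi(N_{i-1}+n)$ over all flows $n$. Set $N_i:=N_{i-1}+n_i$.
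>
> ▷ *Follow it in rounds:* Let $Z$ denote the sum of the flows of all rounds so far, including those of earlier episodes. While $Z\neq N_i$, apply Figure 1 to the multiple of $n_i$ of size $\min\{|N_i-Z|,\ \Lambda+|Z|\}$.
>
> ▷ *Update:* For an action or color $u$, let $k(u)$ be its number of plays and $\hat r(u)$ its average reward. Omitting terms without samples, set
> $$U_i(a):=\min\big\{U_{i-1}(a),\ \hat r(a)+\mathrm{conf}(k(a)),\ \hat r(c(a))+\theta+\mathrm{conf}(k(c(a)))\big\}.$$

Figure 2: The colored flow algorithm.

#### 3.1.2 Analysis

We write $\lesssim$ and $O(\cdot)$ for bounds up to a factor that depends only on $\eta$. Let $\rho_i:=\rho(U_i)$, and let $w_i$ be the gradient of $\Phi$ at $N_i$, that is,

$$w_i(a)=\omega(N_i(c(a)))+\min\{2\theta,\omega(N_i(a))\}.$$

*Optimality conditions.* For all flows $\mu$ and all $i\ge0$,

$$\langle\mu,U_i+\eta w_i\rangle\le\lambda_i|\mu|.\tag{7}$$

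This is clear for $i=0$. If it holds for $i-1$, then $\lambda_{i-1}>\rho_{i-1}$ and so $\lambda_i>\rho_{i-1}$. As $\Phi$ grows sublinearly, the maximizer $n_i$ exists. The derivative of the objective at $n_i$ in direction $\mu$ is nonpositive, which together with $U_i\le U_{i-1}$ gives (7).

If $\mu\le n_i$, the direction $-\mu$ is feasible as well. Hence

$$\langle\mu,U_{i-1}+\eta w_i\rangle=\lambda_i|\mu|\quad\text{for all flows }\mu\le n_i.\tag{8}$$

For such $\mu$, the definition of $\lambda_i$ gives

$$(1+\eta)\eta\langle\mu,w_i\rangle=\big(\lambda_{i-1}|\mu|-\langle\mu,U_{i-1}\rangle\big)+\eta\big(\rho_{i-1}|\mu|-\langle\mu,U_{i-1}\rangle\big).$$

The last bracket is nonnegative, so by (7)

$$\langle\mu,w_{i-1}\rangle\le(1+\eta)\langle\mu,w_i\rangle.\tag{9}$$

With $\kappa:=\eta/(1+\eta)$ we have $\lambda_{i+1}=\lambda_i-\kappa(\lambda_i-\rho_i)$, and (7) implies $\lambda_i-\rho_i\ge\eta\,\omega(|N_i|)$. As the levels remain positive, $|N_i|\to\infty$. So the algorithm almost surely makes infinitely many steps.

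*Confidence bounds.* In a round with flow $n$, Theorem 1 gives $\mathbb E e^{-Y(u)}\le e^{-5n(u)/8}$. Apply (6) with a union bound over all actions, all colors and $u=A$. With probability at least $1-\delta$, after every round

$$k(u)\ge\tfrac58Z(u)-\Lambda.\tag{10}$$

Next, compare the average of the first $k$ rewards of an action or color with the average of their means. By the Azuma-Hoeffding inequality they differ by more than $\mathrm{conf}(k)$ with probability at most $2e^{-\ell(k)}$. These probabilities sum to less than $\delta$. From now on we assume that (10) holds and that no such deviation occurs.

If $\omega(N_i(u))<1$, then $N_i(u)>9\Lambda$. By (10) we then have $k(u)\ge N_i(u)/2$ after episode $i$, so that $2\,\mathrm{conf}(k(u))\le\omega(N_i(u))$. Put

$$b(a):=\theta+r^+(c(a))-r(a)\in[\theta,2\theta].$$

Using $U_i\le1$ when $\omega$ equals 1, we obtain

$$0\le U_i(a)-r(a)\le\min\big\{\omega(N_i(a)),\ b(a)+\omega(N_i(c(a)))\big\}\le w_i(a).\tag{11}$$

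*The number of rounds.* Apply (11) and (7) to a flow attaining $\rho_i$. This gives $0\le\rho_i-\rho^*\le(\lambda_i-\rho_i)/\eta$, and hence $\lambda_i-\rho_i\ge\kappa(\lambda_i-\rho^*)$. So $\lambda_i-\rho^*$ shrinks by the factor $1-\kappa^2$ in each episode, and

$$\eta\,\omega(|N_i|)\le\lambda_i-\rho^*\le2(1-\kappa^2)^i.\tag{12}$$

Consider the round containing step $T$. At its start, $|Z|\le2(T+\Lambda)\le4T\Lambda$ by (10), so $\omega(|Z|)\ge T^{-1/2}$. By (12), only $O(\log2T)$ episodes have been completed. Each round that is not the last of its episode doubles $\Lambda+|Z|$. Thus the number $I$ of rounds begun is $O(\log2T)$, whatever the number of actions. The sum $M_T$ of their flows satisfies $|M_T|\le4T+5\Lambda$.

*The cost of the rounds.* Let $W$ be the number of walks in a round. Theorem 1 gives $\mathbb E(3/2)^{W(s)}\le12$, so $\mathbb E(3/2)^{W/|S|}\le12$ by convexity. By (6), the first $I$ rounds contain $O(|S|(I+\log\frac1\delta))$ walks.

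From any state, a trip ends within $2D$ steps with probability at least $\frac12$. Its duration $\tau$ therefore satisfies $\mathbb E(3/2)^{\tau/2D}\le3$. By (6), the first $k$ trips take $O(D(k+\log\frac1\delta))$ steps.

Finally, $4(e^x-1)\le7x$ on $[0,1]$, so a round with flow $n$ has $\mathbb E e^{\langle Y',\Delta\rangle/2H}\le e^{7G(n)/2H}$. By (6),

$$\sum_{\text{walk steps }t\le T}\Delta(a_t)\le7G(M_T)+2H\log\tfrac1\delta.\tag{13}$$

These three uses of (6) add $3\delta$ to the error probability. Together they show that for all $T$,

$$X(T)\lesssim G(M_T)+D|S|\log\tfrac{2T}\delta.\tag{14}$$

*The cost of the flows.* We bound $G$ by a self-bounding argument, as used for bandits in (Zimmert and Seldin, 2021). Fix $\varepsilon\ge0$. Call an action *far* if

$$\Delta(a)+\varepsilon\ge b(a)+8\eta\theta,$$

and *near* otherwise. Partition $A$ into *blocks*: each near action is a block, and the far actions of one color together form a block. Let $\Delta_u:=\min_{a\in u}\Delta(a)$ and

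$$\varphi(x):=\frac1x\log\frac{4|A|}{\delta\min\{x,1\}},\qquad B(\varepsilon):=\sum_{\text{blocks }u}\varphi(\Delta_u+\varepsilon).$$

Put $e_i(a):=w_i(a)$ for near actions and $e_i(a):=b(a)+\omega(N_i(c(a)))$ for far actions. Then $U_i-r\le e_i$ by (11), and $e_{i-1}-e_i\le w_{i-1}-w_i$. For a flow $\mu\le n_i$, it follows from $\rho^*\le\lambda_i$, (8) and (9) that

$$G(\mu)\le\eta\langle\mu,w_i\rangle+\langle\mu,e_{i-1}\rangle\le\langle\mu,\,e_i+2\eta w_i\rangle .$$

Let $a$ lie in block $u$, and note that $\omega(N_i(c(a)))\le\omega(N_i(u))$. If $a$ is near, its coordinate of $e_i+2\eta w_i$ is at most $\frac52\omega(N_i(u))$. If $a$ is far, the coordinate is at most $\frac52\omega(N_i(u))+b(a)+4\eta\theta$. In that case $b(a)+8\eta\theta\le3\theta$ implies

$$b(a)+4\eta\theta\le(1-\eta)(b(a)+8\eta\theta)\le(1-\eta)(\Delta(a)+\varepsilon).$$

Rearranging gives

$$\eta\big(G(\mu)+\varepsilon|\mu|\big)\le\varepsilon|\mu|+\tfrac52\sum_u\mu(u)\,\omega(N_i(u)).$$

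Now let $M=\mu_1+\dots+\mu_j$ with flows $\mu_i\le n_i$, and let $\Omega(x):=\int_0^x\omega$. As $\omega$ is nonincreasing and $\mu_1+\dots+\mu_i\le N_i$, summation yields

$$\eta\big(G(M)+\varepsilon|M|\big)\le\varepsilon|M|+\tfrac52\sum_u\Omega(M(u)).\tag{15}$$

For every $\gamma>0$ we have $\Omega(x)\le\gamma x+O(\varphi(\gamma))$. This is trivial for $\gamma\ge1$. For $\gamma<1$, use $\Omega(x)\le6\sqrt{x\ell(x)}\le\gamma x/2+18\ell(x)/\gamma$ together with $\log(1+x)\le x/z+\log z$ for $z=72/\gamma^2$.

Choose $\gamma=\eta(\Delta_u+\varepsilon)/5$ for block $u$. The linear terms then sum to at most half of the left side of (15). Therefore

$$G(M)\le\tfrac2\eta\,\varepsilon|M|+O\Big(\sum_{u:M(u)>0}\varphi(\Delta_u+\varepsilon)\Big).\tag{16}$$

We apply this to $M_T$. Some block has $\Delta_u=0$, so $\varepsilon\Lambda\le B(\varepsilon)$ for $\varepsilon\le1$. With (14) and Lemma 2 we arrive at the main result.

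**Theorem 4.** *Under Assumption 3, the colored flow algorithm satisfies with probability at least $1-5\delta$, for all $T\geq 1$ and $\varepsilon\in(0,1]$,*

$$X(T)\lesssim\varepsilon T+B(\varepsilon)+D|S|\log\tfrac{2T}\delta .$$

*Hence for each $\varepsilon\in(0,1]$, with probability at least $1-7\delta$ for all $T\ge1$,*

$$R(T)\lesssim\varepsilon T+B(\varepsilon)+\tfrac H\varepsilon\log\tfrac1\delta+D|S|\log\tfrac{2T}\delta .$$

**Corollary 5.** *Let $\eta=\frac18$.*

*(i) In the setting of (1), for each $\beta>0$ and $\varepsilon\in(0,1]$, with probability at least $1-7\delta$,*

$$\sup_T\big(R(T)-\varepsilon T\big)\lesssim\Big(\frac{|A_\beta|}\varepsilon+\frac{|C|}{\beta+\theta+\varepsilon}\Big)\log\frac{4|A|}{\delta\varepsilon}+\frac H\varepsilon\log\frac1\delta+D|S|\log\frac{2D|S|}{\delta\varepsilon}.$$

*(ii) Let $K$ be $|C|$ plus the number of actions that are near for $\varepsilon=0$. Let $g$ be the least positive value of $G$ at a vertex of the polytope of flows of size 1, or $g:=1$ if there is none. For $\delta=1/(2T)$,*

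$$\mathbb ER(T)\lesssim\min\Big\{\sqrt{KT\log(2|A|T)},\ B(g/32)\Big\}+D|S|\log2T .$$

*(iii) For a bandit problem, that is $|S|=1$, let $\Delta_c:=\rho^*-r^+(c)$. With probability at least $1-5\delta$,*

$$\sum_{t\ge1}\Delta(a_t)\lesssim\sum_{c:\Delta_c\ge2\theta}\varphi(\Delta_c)+\sum_{c:\Delta_c<2\theta}\ \sum_{a\in c:\Delta(a)>0}\varphi(\Delta(a)).$$

*Proof.* (i) If $a$ and $a'$ share state and transition probabilities, then $\Delta(a)\ge r(a')-r(a)$. So each $a\notin A_\beta$ has $\Delta(a)>\beta+\theta+b(a)$ and is far. These actions form at most $|C|$ blocks, and there are at most $|A_\beta|$ other blocks. Apply Theorem 4 with a small constant multiple of $\varepsilon$, and use $\log T\le T/z+\log z$ with $z$ a large constant multiple of $D|S|/\varepsilon$.

(ii) Since $X(T)\le3HT$, the failure event adds $O(H)$ to $\mathbb EX(T)$. The first bound follows from $B(\varepsilon)\le K\varphi(\varepsilon)$ with $\varepsilon=\sqrt{K\log(2|A|T)/T}$, and it is trivial if this value exceeds 1.

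For the second bound, write each episode's contribution to $M_T$ as a nonnegative combination of vertices, and delete the vertices with $G=0$. The remaining sum $M$ has $G(M)=G(M_T)$ and $G(M)\ge g|M|$. Then (16) with $\varepsilon=g/32$ gives $G(M)\lesssim B(g/32)$, and (14) applies.

(iii) There are no travel steps. Delete the optimal arms from $M_T$, apply (16) with $\varepsilon=0$, and use (13). If there is a suboptimal arm, the term $\log\frac1\delta$ in (13) is absorbed by a value of $\varphi$. Otherwise both sides vanish. □

Part (i) is the bound (2). Part (iii) also improves the bandit bound in Theorem 2 of (Ortner, 2010), which charges of order $\beta^{-2}\log T$ for each color.

#### 3.1.3 Lower Bound

Each of the four terms in (2) is needed, even if the learner knows $\beta$, $\varepsilon$ and $T$.

**Theorem 6.** *There are absolute constants $c_0,\delta_0>0$ such that the following holds. Let $\delta\le\delta_0$, $D\ge4$, $0<2\varepsilon<\theta$, $\beta>0$ and $\beta+\theta+\varepsilon\le\frac18$. Let $k_S\ge3$ and $k_A,k_C\ge3k_S$ be integers. Suppose that an algorithm guarantees $\mathbb P(R(T)>\varepsilon T+B_0)\le\delta$ for every $T$ and every MDP in the setting of (1) with diameter at most $D$, $|S|\le k_S$, $|A_\beta|\le k_A$ and $|C|\le k_C$. Then*

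$$B_0\ge c_0\Big[\Big(\frac{k_A}\varepsilon+\frac{k_C}{\beta+\theta+\varepsilon}+\frac D\varepsilon\Big)\log\frac1\delta+Dk_S\Big].$$

*Proof.* It suffices to treat each term separately. The first three use a standard change of measure. Since $\mathrm{KL}(Q\|P)\ge Q(E)\log\frac1{P(E)}-\log2$,

$$Q(E)\ge\tfrac12\quad\text{implies}\quad P(E)\ge\tfrac14e^{-2\mathrm{KL}(Q\|P)}.\tag{17}$$

*First and second term.* Take one state with $m$ Bernoulli arms, and let $2\varepsilon\le\gamma\le\frac14$ and $T=\lfloor m\log(1/4\delta)/(7\gamma^2)\rfloor$. Under $Q$ all means are $\frac12$, so $E:=\{\sum_tr_t\le T/2\}$ has $Q(E)\ge\frac12$. Some arm has at most $T/m$ expected plays under $Q$. Let $P$ raise its mean to $\frac12+\gamma$. Then $\mathrm{KL}(Q\|P)\le3\gamma^2T/m$, and (17) gives $P(E)>\delta$.

On $E$ the regret is at least $\gamma T$. So $B_0\ge\gamma T/2$, which is of order $\frac m\gamma\log\frac1\delta$. For the first term take $m=k_A$, $\gamma=2\varepsilon$ and a single color. For the second take $m=k_C$, $\gamma=2(\beta+\theta+\varepsilon)$ and distinct colors, so that $|A_\beta|=1$.

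*Third term.* Take two states with one action each and rewards 0 and 1, and start in the state with reward 0. Under $P$ the state changes with probability $1/D$, so $\rho^*=\frac12$ and $H=D/2$. Let $\gamma=8\varepsilon$ and $T=\lfloor D\log(1/4\delta)/(3\gamma^2)\rfloor$.

Under $Q$, let the rewarding state be left with probability $(1+\gamma)/D$ and entered with probability $(1-\gamma)/D$. Then $\sum_tr_t$ has mean at most $(1-\gamma)T/2$. Its variance is at most $TD/4$, as covariances at lag $k$ are at most $\frac14(1-2/D)^k$. For small $\delta_0$, Chebyshev's inequality gives $Q(E)\ge\frac12$ for $E:=\{\sum_tr_t\le T/2-\gamma T/4\}$. Further, $\mathrm{KL}(Q\|P)\le\gamma^2T/(D-1)$, so $P(E)>\delta$ by (17). Hence $B_0\ge\varepsilon T$, which is of order $\frac D\varepsilon\log\frac1\delta$.

*Fourth term.* Take a star with $k=k_S-1$ leaves and start in its center. The center has a deterministic move to each leaf. Each leaf has a loop, and an action that returns to the center with probability $1/(D-1)$ and otherwise stays. All $3k$ actions have distinct colors.

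If all rewards are 0, the expected number of leaves visited in $T=\lfloor(D-1)k/4\rfloor$ steps is at most $1+k/4\le3k/4$. So some leaf is missed with probability at least $\frac14$. Giving its loop reward 1 does not change this probability. Then $R(T)=T$ whenever the leaf is missed, so $B_0\ge(1-\varepsilon)T$. □

For $\delta\le\varepsilon/|A|$, the first three terms of Corollary 5 (i) thus have the right order including the logarithm. If also $\varepsilon\le1/D$, the fourth term is dominated by the first, and the whole bound is optimal up to a constant factor.

### 3.2 When the Transition Probabilities Are Unknown

We now drop the knowledge of $p$ and only require the transition probabilities within a color to be close.

**Assumption 7.** *There are known $\theta_r\in(0,1]$ and $\theta_p\in[0,2]$ such that $c(a)=c(a')$ implies $|r(a)-r(a')|\le\theta_r$ and $\|p_a-p_{a'}\|_1\le\theta_p$.*

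In this section the learner knows $T$ and an upper bound on $H$, which we again denote by $H$. Lemma 2 remains valid. Put $\vartheta:=\theta_r+H\theta_p$ and $L:=\log(4|S||A|T/\delta)$. Let $\sigma(p,f)$ be the standard deviation of $f$ under $p$.

An example in (Ortner, 2010) shows that optimism about colors alone fails here. We therefore also use the samples of a single action, but only after enough plays to pay for the additional episodes. Span-constrained optimism goes back to (Bartlett and Tewari, 2009). The variance arguments follow (Zhang and Ji, 2019) and (Zamir et al., 2026). Gaps are used to absorb aggregation errors as in (Sinclair et al., 2023).

#### 3.2.1 Algorithm

For an action or color $u$ that has been played, let $k_u$ be the largest power of 2 not exceeding its number of plays. Let $\hat r_u$ and $\hat p_u$ be the estimates from its first $k_u$ plays. A color is *active* once it has been played, and an action $a$ is *active* once $k_a\ge H/\vartheta$. With a sufficiently large absolute constant $c_1$, set

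$$Q_u(v):=\hat r_u+\hat p_uv+c_1\big(1+\sigma(\hat p_u,v)\big)\sqrt{L/k_u}+c_1H|S|L/k_u$$

for active $u$, and $Q_u:=\infty$ otherwise. Let

$$Q(a,v):=\min\{H+1,\ Q_a(v),\ Q_{c(a)}(v)+\vartheta\}.$$

An episode starts at step 1 and whenever some $Q_u$ changes. The algorithm then chooses $v\in[0,H]^S$ and a policy $\pi$ that maximize $\min_s\big(Q(\pi(s),v)-v(s)\big)$, and it plays $\pi$. We make no claim about the cost of this maximization.

#### 3.2.2 Analysis

Hidden constants are now absolute. For martingale differences with $|\xi_j|\le b$ and a fixed $x\in(0,1/b]$, (6) gives Freedman's bound

$$\textstyle\sum_j\xi_j\le x\sum_j\mathrm{Var}(\xi_j\mid\text{past})+O(L)/x.\tag{18}$$

We use it polynomially often in $|S||A|T$, so all uses hold together with probability at least $1-\delta/2$.

For distributions $p,q$ let $d:=\|\sqrt p-\sqrt q\|_2$, and note that $d^2\le\|p-q\|_1$. If $f$ has span at most $b$, then

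$$|\sigma(q,f)-\sigma(p,f)|\le bd,\qquad|(q-p)f|\le2d\,\sigma(p,f)+bd^2.\tag{19}$$

Both follow from $\|\sqrt q\,(f-pf)\|_2\le\sigma(p,f)+bd$. For the second, apply Cauchy-Schwarz to $\sum(\sqrt q-\sqrt p)(\sqrt q+\sqrt p)(f-pf)$.

*Estimation errors.* Let $\bar r_u$ and $\bar p_u$ average the true parameters over the first $k=k_u$ plays of $u$. The conditional variances of a fixed $f$ over these plays sum to at most $k\sigma^2(\bar p_u,f)$. Applying (18) with $x=2^{-j}/b$ for $0\le j\le\lceil\log_2T\rceil$ gives

$$|\hat r_u-\bar r_u|\lesssim\sqrt{L/k},\qquad|(\hat p_u-\bar p_u)f|\lesssim\sigma(\bar p_u,f)\sqrt{L/k}+bL/k,$$

for $f=h$ and for the indicator of each state. The bounds for the indicators imply $\|\sqrt{\hat p_u}-\sqrt{\bar p_u}\|_2^2\lesssim|S|L/k$.

By (19), a large $c_1$ ensures $Q_u(h)\ge\bar r_u+\bar p_uh$. Assumption 7 then gives $Q(a,h)\ge r(a)+p_ah$ for all $a$. So the maximum found in each episode is at least $\rho^*$.

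Conversely, let $u\in\{a,c(a)\}$ be active. Split $v=h+(v-h)$, and use the bound above for $h$ and (19) for $v-h$ and the bonus. This yields

$$Q(a,v)-r(a)-p_av\lesssim\vartheta\,\mathbf 1_{u\text{ is a color}}+\big(1+\sigma(p_a,h)\big)\sqrt{\tfrac L{k}}+\sigma(p_a,v-h)\sqrt{\tfrac{|S|L}{k}}+\tfrac{H|S|L}{k}.\tag{20}$$

For a color we have replaced $\bar p_u$ by $p_a$ in the standard deviations. By (19) this costs a multiple of $H\sqrt{\theta_p|S|L/k}\le\vartheta+H|S|L/k$.

*Summing the errors.* Now call $a$ *far* if $\Delta(a)\ge c_2\vartheta$, and *near* otherwise. No hidden constant below depends on $c_2$. Let $K$ be $|C|$ plus the number of near actions, and let $T_{\rm far}$ be the number of plays of far actions.

An action that starts $j$ episodes has been played at least $2^{j-1}H/\vartheta\ge jH/\vartheta$ times. Each color and each near action starts $O(L)$ episodes. So the number $I$ of episodes satisfies

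$$HI\lesssim HKL+\vartheta T_{\rm far}.\tag{21}$$

Let $v_t$ be the vector used at step $t$, and let $E_t$ be the positive part of the left side of (20) for $a_t$ and $v_t$. Put

$$E:=\sum_tE_t,\qquad V_1:=\sum_t\sigma^2(p_{a_t},h),\qquad V_2:=\sum_t\sigma^2(p_{a_t},v_t-h).$$

Use (20) with $u=a_t$ if $a_t$ is near and active, and with $u=c(a_t)$ otherwise. The first play of a color has $E_t\le2H$. A near action is inactive for at most $1+2H/\vartheta$ plays, and $\vartheta\le3H$. The values $1/k_u$ sum to $O(KL)$. By Cauchy-Schwarz,

$$E\lesssim\vartheta T_{\rm far}+L\sqrt{K(T+V_1)}+L\sqrt{|S|KV_2}+H|S|KL^2.\tag{22}$$

*Variances.* Let $f_t\in[0,2H]^S$ be determined before step $t$ and change fewer than $I'$ times. Suppose that $f_t(s_t)-p_{a_t}f_t\le z_t$ with $z_t\ge0$. Write $\sigma^2(p_{a_t},f_t)$ as

$$\big[p_{a_t}f_t^2-f_t^2(s_{t+1})\big]+\big[f_t^2(s_{t+1})-f_t^2(s_t)\big]+\big[f_t^2(s_t)-(p_{a_t}f_t)^2\big].$$

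The third bracket is at most $4Hz_t$, and the second brackets sum to at most $4H^2I'$. The first is a martingale difference with variance at most $16H^2\sigma^2(p_{a_t},f_t)$. So (18) with $x=1/(32H^2)$ gives

$$\textstyle\sum_t\sigma^2(p_{a_t},f_t)\lesssim H\sum_tz_t+H^2(I'+L).$$

For $f_t=H-h$ we may take $z_t=1$ by (5), which gives $V_1\lesssim HT+H^2L$. For $f_t=H+v_t-h$, subtracting (5) from $\rho^*+v_t(s_t)\le Q(a_t,v_t)$ gives

$$f_t(s_t)-p_{a_t}f_t\le E_t-\Delta(a_t).\tag{23}$$

Together with (21) this yields $V_2\lesssim H(E+HKL+\vartheta T_{\rm far})$.

Let $\Gamma:=L\sqrt{HKT}+H|S|KL^2$. Then (22) becomes $E\lesssim\Gamma+\vartheta T_{\rm far}+\sqrt{\Gamma E}$, so that $E\lesssim\Gamma+\vartheta T_{\rm far}$. Summing (23) and applying (18) with $x=1/(2H)$ gives

$$\textstyle\sum_t\Delta(a_t)\le E+2HI+\frac{V_2}{2H}+O(HL)\le c_3(\Gamma+\vartheta T_{\rm far})$$

for an absolute constant $c_3$. As $c_2\vartheta T_{\rm far}\le\sum_t\Delta(a_t)$, the choice $c_2:=2c_3$ yields $\sum_t\Delta(a_t)\lesssim\Gamma$. It remains to apply Lemma 2 with a single walk, $\varepsilon=\sqrt{HL/T}$ and $\delta/4$ in place of $\delta$.

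**Theorem 8.** *There is an absolute constant $c_2$ such that, under Assumption 7, the algorithm of Section 3.2.1 satisfies with probability at least $1-\delta$*

$$R(T)\lesssim L\sqrt{HKT}+H|S|KL^2,\qquad K:=|C|+\big|\{a:\Delta(a)<c_2(\theta_r+H\theta_p)\}\big|.$$

Up to logarithms, this replaces $|A|$ by $K$ in both terms of the worst-case bound of (Zamir et al., 2026), and no mixing time appears. The leading term is optimal up to the factor $L$. Indeed, when all colors are distinct it matches the lower bound $\Omega(\sqrt{D|A|T})$ of (Jaksch et al., 2010).

## 4 DISCUSSION AND PROBLEMS

With known transition probabilities, the learner pays once for each near action, once for each color, and once for moving to each state. The remaining term in (2) is due to the randomness of the transitions and disappears in expectation. Our upper and lower bounds on the cost of moving still differ by a logarithmic factor, and we do not know its exact order.

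With unknown transition probabilities more is open. Theorem 8 needs a bound on the bias span, and we have not shown that the factor $|S|$ in its second term is necessary.

Finally, the function $\Phi$ has one layer for colors and one for actions. Adding a layer for each scale of a metric on the actions seems a natural way towards the zooming algorithm for MDPs suggested in (Ortner, 2010). Theorem 1 would apply unchanged, since it does not depend on the number of actions.

## REFERENCES

Asadi, M., Talebi, M. S., Bourel, H., and Maillard, O.-A. (2019). Model-based reinforcement learning exploiting state-action equivalence. arXiv:1910.04077.

Banerjee, S., Freund, D., and Lykouris, T. (2022). Pricing and optimization in shared vehicle systems: An approximation framework. *Oper. Res.*, 70.

Bartlett, P. L. and Tewari, A. (2009). REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. In *Proceedings of UAI 2009*.

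Boone, V. (2025). Asymptotically optimal regret in communicating Markov decision processes. arXiv:2505.18064.

Boone, V. and Zhang, Z. (2024). Achieving tractable minimax optimal regret in average reward MDPs. arXiv:2406.01234.

Diaconis, P. and Fulton, W. (1991). A growth model, a game, an algebra, Lagrange inversion, and characteristic classes. *Rend. Sem. Mat. Univ. Politec. Torino*, 49.

Fey, A., Levine, L., and Peres, Y. (2010). Growth rates and explosions in sandpiles. *J. Stat. Phys.*, 138.

Gore, A. and Chaporkar, P. (2025). Clus-UCB: A near-optimal algorithm for clustered bandits. arXiv:2508.02909.

Jackson, J. R. (1957). Networks of waiting lines. *Oper. Res.*, 5.

Jaksch, T., Ortner, R., and Auer, P. (2010). Near-optimal regret bounds for reinforcement learning. *J. Mach. Learn. Res.*, 11.

Jarzynski, C. (1997). Nonequilibrium equality for free energy differences. *Phys. Rev. Lett.*, 78.

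Kar, A. and Singh, R. (2025). Provably adaptive average reward reinforcement learning for metric spaces. In *Proceedings of UAI 2025*.

Ortner, R. (2008). Online regret bounds for Markov decision processes with deterministic transitions. In *Proceedings of ALT 2008*.

Ortner, R. (2010). Exploiting similarity information in reinforcement learning: Similarity models for multi-armed bandits and MDPs. In *Proceedings of ICAART 2010*.

Puterman, M. L. (1994). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

Renegar, J. (1988). A polynomial-time algorithm, based on Newton's method, for linear programming. *Math. Program.*, 40.

Sinclair, S. R., Banerjee, S., and Yu, C. L. (2023). Adaptive discretization in online reinforcement learning. *Oper. Res.*, 71.

Tarbouriech, J. and Lazaric, A. (2019). Active exploration in Markov decision processes. In *Proceedings of AISTATS 2019*.

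Zamir, G., Zurek, M., and Chen, Y. (2026). Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926.

Zhang, T., Johansson, K., and Li, N. (2023). Multi-armed bandit learning on a graph. arXiv:2209.09419.

Zhang, Z. and Ji, X. (2019). Regret minimization for reinforcement learning by evaluating the optimal bias function. In *Adv. Neural Inf. Process. Syst. 32*.

Zimmert, J. and Seldin, Y. (2021). Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *J. Mach. Learn. Res.*, 22.
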